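# Learning Bayes-Optimal Halfspaces with Margin μ in Time (1/ε)^{O(1/√μ)}

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Bayes classifier of a distribution on the unit ball of a Hilbert space is a halfspace with margin $\mu$. This covers margin halfspaces with Massart noise of any rate and with Tsybakov noise of any exponent. We give a kernel algorithm that comes within $\epsilon$ of the Bayes error in time $(1/\epsilon)^{O(1/\sqrt\mu)}$, counting an inner product as one step. No further assumption is made on the instances. To our knowledge, the best earlier bound came from the agnostic algorithm of Shalev-Shwartz, Shamir and Sridharan, whose exponent grows as $1/\mu$.

The new exponent is nearly optimal for statistical query algorithms. Under Massart noise of rate $\eta$, for small $\mu$ and every $\epsilon\le\eta^2\mu$, the number of queries or the inverse tolerance must be $(1/\epsilon)^{\Omega(1/(\sqrt\mu\log(1/\mu)))}$. In the same range, a learner whose tolerance is polynomial in $\epsilon$ needs $(1/\epsilon)^{\Omega(1/\mu^2)}$ queries, which is the cost of exhaustive search.

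## 1 Introduction

Let $\mathcal X$ be the unit ball of a Hilbert space in which an inner product takes time $\kappa$, and let $\mathcal D$ be a distribution over $\mathcal X\times\{0,1\}$. A randomized classifier $h:\mathcal X\to[0,1]$ predicts 1 with probability $h(\mathbf x)$, and its error is $\mathrm{err}(h)=\mathbb E|h(\mathbf x)-y|$. For $\|\mathbf w\|\le1$, the halfspace $h_{\mathbf w}(\mathbf x)=\mathbf 1(\langle\mathbf w,\mathbf x\rangle>0)$ has margin error

$$\mathrm{err}_\mu(\mathbf w)=\Pr\big[h_{\mathbf w}(\mathbf x)\ne y\ \vee\ |\langle\mathbf w,\mathbf x\rangle|\le\mu\big].$$

Ben-David and Simon [1] showed how to compete with the best margin error by exhaustive search. This uses polynomially many examples and time $\mathrm{poly}(\kappa)\,(\mu\epsilon)^{-O(1/\mu^2)}$. Shalev-Shwartz, Shamir and Sridharan [20] lowered the exponent to $1/\mu$, up to logarithmic factors, using a kernel that represents all polynomials with bounded coefficients. They closed by asking what the computational complexity becomes under the noise conditions of statistical learning theory. We answer this question for the case in which the Bayes classifier is a halfspace.

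Write $g(\mathbf x)=2\Pr[y=1\mid\mathbf x]-1$, and let $\mathrm{err}^*$ be the Bayes error. We call $\mathbf w^*$, with $\|\mathbf w^*\|\le1$, *Bayes-optimal* if $g(\mathbf x)\langle\mathbf w^*,\mathbf x\rangle\ge0$ almost surely. It *has margin* $\mu$ if $|\langle\mathbf w^*,\mathbf x\rangle|>\mu$ almost surely. The usual noise models add one of the following conditions to Bayes-optimality.

- **Massart noise** of rate $\eta<1/2$: $\Pr[y\neq h_{\mathbf w^*}(\mathbf x)\mid\mathbf x]\le\eta$.
- **Tsybakov noise** [23]: $\Pr[|g(\mathbf x)|\le t]\le At^\nu$ for all $t>0$.
- **Margin-noise exponent** $\beta$ [22]: $\mathbb E\big[|g(\mathbf x)|\,\mathbf 1(|\langle\mathbf w^*,\mathbf x\rangle|\le t)\big]\le At^\beta$ for all $t>0$.

Here $A\ge1$ and $\nu,\beta>0$ are constants.

Under Massart noise, error $\eta+\epsilon$ is achievable in polynomial time [4, 3], but $\eta$ may be far larger than $\mathrm{err}^*$. Error $\mathrm{err}^*+\epsilon$ is efficiently achievable for well-behaved marginals, even under Tsybakov noise [6]. For arbitrary marginals there are superpolynomial statistical query lower bounds [3, 5, 17] and cryptographic lower bounds [8]. We know of no earlier dimension-free algorithm that uses a noise condition of this kind to reach $\mathrm{err}^*+\epsilon$ with an exponent below $1/\mu$.

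Our arguments have three ingredients.

- **One-sided polynomials.** We use a polynomial that is small on one side of the margin and at least 1 on the other. A Chebyshev polynomial does this with degree proportional to $1/\sqrt\mu$. The same degree appears in work on noiseless intersections of halfspaces [16]; see [19] for recent bounds on that problem. The work closest to ours is that of Kanade and Thaler [14]. They used one-sided polynomials and an asymmetric objective for *reliable* learning, where the competitor makes no errors of a prescribed type. Reliable learning was combined with the kernel method in [11]. Our competitor makes errors of both types.

- **Small repeated corrections.** A one-sided polynomial takes exponentially large values, so it is not a good predictor. But these values occur where the labels agree with it on average. After rescaling, it can serve as a probability of overruling the current classifier. The resulting loop is in the spirit of boosting and multicalibration [12].

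- **An uncertainty principle.** For the lower bounds, we empty a margin region by a perturbation that has only high frequencies and is small outside the region. High frequencies hide it from statistical queries, and smallness gives the Massart condition. The perturbation comes from the argument of Donoho and Stark [9]. We also borrow the use of a polynomial embedding from [5], and the use of hypercontractivity from [10].

### 1.1 Main Results

Throughout, $\mu\in(0,1]$ and $\epsilon,\delta,\gamma\in(0,1/2]$. As in [20], for $B\ge1$ let

$$P_B=\Big\{p(a)=\sum_{j\ge0}\beta_ja^j\ :\ \sum_{j\ge0}\beta_j^2\,2^j\le B\Big\}.$$

For a classifier $h$, put $h_1=h$ and $h_0=1-h$, so that $h_b$ is the probability of predicting $b$. For $f:\mathcal X\to\mathbb R$, put $f_+=\max(f,0)$ and

$$U_b(h,f)=\mathbb E\Big[(1-h_b(\mathbf x))\big(\mathbf 1(y=b)f(\mathbf x)-\mathbf 1(y\ne b)f_+(\mathbf x)\big)\Big].\tag{1}$$

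This is a lower bound on the gain from moving predictions toward $b$ in proportion to $f_+$. Our algorithm finds a classifier that no polynomial in $P_B$ can improve in this sense.

**Theorem 1.** *For every $\mathcal D$, Algorithm 1 runs in time $O(\kappa B^3\gamma^{-6}\log^2(B/(\gamma\delta)))$. With probability at least $1-\delta$, its output $h$ satisfies*

$$U_b\big(h,\,p(\langle\mathbf w,\cdot\rangle)\big)\le\gamma\qquad\text{for all }b\in\{0,1\},\ p\in P_B,\ \|\mathbf w\|\le1.$$

To turn this into an error bound, define

$$N_\mu(\mathbf w)=\mathbb E\big[|g(\mathbf x)|\,\mathbf 1(|\langle\mathbf w,\mathbf x\rangle|\le\mu)\big],$$

$$D_\mu(\mathbf w)=\mathbb E\big[|g(\mathbf x)|\,\mathbf 1\big(|\langle\mathbf w,\mathbf x\rangle|>\mu,\ g(\mathbf x)\langle\mathbf w,\mathbf x\rangle<0\big)\big].$$

The second quantity measures disagreement with the Bayes classifier outside the margin.

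**Theorem 2.** *Let $k=\lceil\log(8/\epsilon)/\sqrt\mu\,\rceil$, $B=64^k$ and $\gamma=\epsilon/4$. Then Algorithm 1 runs in time $\kappa\,(1/\epsilon)^{O(1/\sqrt\mu)}\log^2(1/\delta)$. For every $\mathcal D$, with probability at least $1-\delta$,*

$$\mathrm{err}(h)\le\mathrm{err}^*+\inf_{\|\mathbf w\|\le1}\big(N_\mu(\mathbf w)+8^kD_\mu(\mathbf w)\big)+\epsilon .$$

*In particular, $\mathrm{err}(h)\le\mathrm{err}_\mu(\mathbf w)+\epsilon$ for every $\mathbf w$ with $D_\mu(\mathbf w)=0$.*

The last statement allows arbitrary labels inside the margin.

**Corollary 1.** *Let $\mathbf w^*$ be Bayes-optimal, and let $\delta$ be a constant. Error $\mathrm{err}^*+\epsilon$ can be achieved:*

1. *in time $\kappa\,(1/\epsilon)^{O(1/\sqrt\mu)}$, if $\mathbf w^*$ has margin $\mu$;*
2. *in time $\kappa\exp\big(O((2A/\epsilon)^{1/(2\beta)}\log(1/\epsilon))\big)$, under a margin-noise exponent $\beta$;*
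3. *by a halfspace, in time $\kappa\,(\mu\epsilon)^{-O_{A,\nu}(1/\sqrt\mu)}$, if $\mathbf w^*$ has margin $\mu$ and the Tsybakov condition holds.*

For comparison with item 3, proper *agnostic* learning needs time $2^{(1/\mu)^{2-o(1)}}$ under the randomized Exponential Time Hypothesis [7].

Our lower bounds are in the statistical query (SQ) model [15]. A learner with tolerance $\tau$ submits functions $\phi:\mathcal X\times\{0,1\}\to[-1,1]$ and receives $\mathbb E\phi$ up to an adversarial error of at most $\tau$. Call it a *$(\mu,\eta,\epsilon)$-learner* if it achieves error $\mathrm{err}^*+\epsilon$ with probability at least $2/3$ for every halfspace with margin $\mu$ and Massart noise of rate $\eta$. It may output any classifier.

**Theorem 3.** *There are absolute constants $c,\mu_0>0$ with the following property. Let $\eta\in(0,1/2)$, $\mu\le\mu_0$ and $\epsilon\le\eta^2\mu$, and put*

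$$\Lambda=(1/\epsilon)^{\,c/(\sqrt\mu\log(1/\mu))}.$$

*In some dimension $n\le1+\log(1/\epsilon)/\mu$, every $(\mu,\eta,\epsilon)$-learner with tolerance at least $1/\Lambda$ makes at least $\Lambda$ queries.*

In that dimension, Algorithm 1 has an SQ implementation of cost $(1/\epsilon)^{O(\log(1/\mu)/\sqrt\mu)}$; see Appendix A. The exponent of $1/\epsilon$ is therefore $1/\sqrt\mu$ up to factors of $\log(1/\mu)$, however small $\epsilon$ is. Without a noise condition, the SQ cost is $2^{\Omega(1/\mu)}$ already for $\epsilon=\sqrt\mu/8$, by a standard argument recalled in Appendix B. So for $\epsilon$ polynomially small in $\mu$, the noise condition provably helps in this model.

The help is available only at very fine tolerance, which is the SQ counterpart of a very large sample.

**Theorem 4.** *For every $C\ge2$ there is $c>0$ with the following property. Let $\eta\in(0,1/2)$, $\mu\le c$ and $\epsilon\le\eta^2\mu$. In dimension $O(\log(1/\epsilon)/\mu^2)$, every $(\mu,\eta,\epsilon)$-learner with tolerance at least $\epsilon^C$ makes at least $(1/\epsilon)^{c/\mu^2}$ queries.*

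This agrees with the running time of [1] up to a constant factor in the exponent. It gives an SQ instance of the phenomenon studied in [21], in which more data reduces training time.

## 2 The Algorithm

We use the feature map of [20],

$$\psi(\mathbf x)=\bigoplus_{j\ge0}2^{-j/2}\mathbf x^{\otimes j},\qquad \langle\psi(\mathbf x),\psi(\mathbf x')\rangle=\frac{2}{2-\langle\mathbf x,\mathbf x'\rangle}.$$

Let $\mathcal F_B$ be the set of functions $f=\langle\mathbf v,\psi(\cdot)\rangle$ with $\|\mathbf v\|^2\le B$. Since $\|\psi(\mathbf x)\|^2\le2$, every such function satisfies $|f|\le M:=\sqrt{2B}$. If $p\in P_B$ and $\|\mathbf w\|\le1$, then $p(\langle\mathbf w,\cdot\rangle)\in\mathcal F_B$, as witnessed by $\mathbf v=\bigoplus_j\beta_j2^{j/2}\mathbf w^{\otimes j}$.

For fixed $h$ and $b$, the integrand of (1) is concave in $\mathbf v$. It has the supergradient

$$(1-h_b(\mathbf x))\big(\mathbf 1(y=b)-\mathbf 1(y\ne b,\ f(\mathbf x)>0)\big)\,\psi(\mathbf x),\tag{2}$$

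whose norm is at most $\sqrt2$.

We use the standard guarantee for projected stochastic gradient ascent [24, 2]. Run it from $\mathbf v=0$ on $m$ independent examples, with step size $\sqrt{B/m}$. With probability at least $1-\delta'$, the average iterate maximizes $U_b(h,\cdot)$ over $\mathcal F_B$ to within $O(\sqrt{B\log(1/\delta')/m})$. The iterates lie in the span of the mapped examples, so the run takes time $O(\kappa m^2)$ in addition to $m$ evaluations of $h$.

**Algorithm 1: Learning by one-sided corrections**

*Input:* $B,\gamma,\delta$.

*Initialize:* $h\equiv1/2$, $R=\lfloor4M/\gamma\rfloor+1$, and $m=\lceil C_0B\gamma^{-2}\log(4R/\delta)\rceil$ for a large absolute constant $C_0$.

*Repeat at most $R$ times:*

1. For each $b\in\{0,1\}$, run gradient ascent for $U_b(h,\cdot)$ on $m$ fresh examples, obtaining $f_b\in\mathcal F_B$.
2. For each $b$, estimate $U_b(h,f_b)$ by its average $\hat U_b$ on $m$ fresh examples.
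3. If $\max(\hat U_0,\hat U_1)\le\gamma/2$, stop.
4. Otherwise choose $b$ with $\hat U_b>\gamma/2$, and set $h\leftarrow h+(b-h)\,(f_b)_+/M$.

*Output:* $h$.

After step 4, the classifier predicts $b$ with probability $(f_b)_+/M$ and otherwise follows its predecessor. Its values therefore stay in $[0,1]$.

## 3 Proofs

### 3.1 Proof of Theorem 1

Apply the gradient ascent guarantee and Hoeffding's inequality, conditionally on earlier rounds, and take a union bound over $4R$ events. With probability at least $1-\delta$, in every round and for both $b$,

$$U_b(h,f_b)\ge\sup_{f\in\mathcal F_B}U_b(h,f)-\gamma/4,\qquad|\hat U_b-U_b(h,f_b)|\le\gamma/4.$$

Assume this event. If the algorithm stops in step 3, both suprema are at most $\gamma$, as required.

Suppose instead that step 4 replaces $h$ by $h'$. Then $U_b(h,f_b)>\gamma/4$. Overruling matters only when $h$ would have predicted $1-b$. Since $(f_b)_+\ge f_b$,

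$$\mathrm{err}(h)-\mathrm{err}(h')=\frac1M\,\mathbb E\big[(1-h_b)(f_b)_+\big(\mathbf 1(y=b)-\mathbf 1(y\ne b)\big)\big]\ge\frac{U_b(h,f_b)}M>\frac\gamma{4M}.$$

Errors lie in $[0,1]$, so there are at most $R-1$ updates, and the algorithm does stop in step 3.

It draws at most $4Rm$ examples, and one evaluation of $h$ costs $O(\kappa Rm)$. The total time is $O(\kappa R^2m^2)$, which is the stated bound. ∎

### 3.2 Proofs of Theorem 2 and Corollary 1

**Lemma 1.** *Let $k=\lceil\log(2/\gamma)/\sqrt\mu\,\rceil$. There is $p\in P_{64^k}$ of degree $k$ such that*

$$|p|\le\gamma\ \text{ on }[-1,-\mu],\qquad0\le p\le1\ \text{ on }[-\mu,\mu],\qquad1\le p\le8^k\ \text{ on }[\mu,1].$$

**Proof.** Let $T_k$ be the Chebyshev polynomial of the first kind, and put

$$p(a)=\frac{T_k(1+\mu+a)}{T_k(1+2\mu)}.$$

Recall that $|T_k|\le1$ on $[-1,1]$. On $[1,\infty)$, the polynomial $T_k$ is increasing and satisfies $T_k(u)\ge\frac12(u+\sqrt{u^2-1})^k$. Hence

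$$T_k(1+2\mu)\ge\tfrac12(1+2\sqrt\mu)^k\ge\tfrac12e^{k\sqrt\mu}\ge1/\gamma.$$

This gives all the pointwise bounds except $p\le8^k$.

The norm $\|\sum_j\beta_ja^j\|_*=\sum_j|\beta_j|2^{j/2}$ is submultiplicative, and $\|1+\mu+a\|_*\le7/2$. The recurrence $T_{j+1}(u)=2uT_j(u)-T_{j-1}(u)$ gives $\|T_j(1+\mu+a)\|_*\le8^j$ by induction. So $\|p\|_*\le8^k$. This implies both $|p|\le8^k$ on $[-1,1]$ and $\sum_j\beta_j^22^j\le64^k$. ∎

**Proof of Theorem 2.** The running time follows from Theorem 1. Assume the conclusion of that theorem and fix $\mathbf w$. Write $a=\langle\mathbf w,\mathbf x\rangle$, $f_1=p(a)$ and $f_0=p(-a)$, with $p$ from Lemma 1. Let

$$g_b=\Pr[y=b\mid\mathbf x]-\Pr[y\ne b\mid\mathbf x],\qquad V(\mathbf x)=\sum_{b}(1-h_b)\,g_b\,(f_b)_+ .$$

We have $f_b\ge(f_b)_+-\gamma$ and $\sum_b(1-h_b)=1$. Therefore

$$\mathbb EV\le U_0(h,f_0)+U_1(h,f_1)+\gamma\le3\gamma.\tag{3}$$

Now fix $\mathbf x$ and let $b$ be a Bayes label there. The conditional excess error of $h$ is $e=|g|(1-h_b)$, and

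$$V=e\,(f_b)_+-|g|\,h_b\,(f_{1-b})_+ .$$

There are three cases.

- If $|a|>\mu$ and $h_{\mathbf w}(\mathbf x)=b$, then $f_b\ge1$ and $f_{1-b}\le\gamma$. So $V\ge e-\gamma$.
- If $|a|\le\mu$, then $f_{1-b}\le1$. So $V\ge-|g|h_b=e-|g|$.
- If $|a|>\mu$ and $h_{\mathbf w}(\mathbf x)\ne b$, then $V\ge-8^k|g|h_b\ge e-8^k|g|$.

Taking expectations and using (3),

$$\mathrm{err}(h)-\mathrm{err}^*=\mathbb Ee\le4\gamma+N_\mu(\mathbf w)+8^kD_\mu(\mathbf w).$$

It remains to note that $\mathrm{err}^*+N_\mu(\mathbf w)\le\mathrm{err}_\mu(\mathbf w)$. Inside the margin, the left side charges $(1+|g|)/2\le1$. Outside the margin, it charges the smallest possible conditional error. ∎

**Proof of Corollary 1.** Bayes-optimality gives $D_\mu(\mathbf w^*)=0$ for every $\mu$. In item 1 we also have $N_\mu(\mathbf w^*)=0$. For item 2, apply Theorem 2 with accuracy $\epsilon/2$ and $\mu=(\epsilon/(2A))^{1/\beta}$.

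For item 3, let $t=(\mu\epsilon/(12A))^{1/\nu}$, and obtain $h$ from item 1 with accuracy $\epsilon'=t\mu\epsilon/12$. Then

$$\Delta:=\mathbb E|h-h_{\mathbf w^*}|\le\Pr[|g|\le t]+\epsilon'/t\le\mu\epsilon/6.$$

Label fresh instances by the predictions $\hat y$ of $h$. On these examples, $\mathbf w^*/\mu$ has expected hinge loss at most $\Delta(1+1/\mu)\le\epsilon/3$. Stochastic gradient descent over the ball of radius $1/\mu$ finds $\hat{\mathbf w}$ with expected hinge loss at most $5\epsilon/6$, using $O((\mu\epsilon)^{-2})$ examples. Thus

$$\Pr[h_{\hat{\mathbf w}}\ne h_{\mathbf w^*}]\le\Pr[h_{\hat{\mathbf w}}\ne\hat y]+\Delta\le\epsilon.\qquad∎$$

### 3.3 Hiding a margin

Let $\Gamma$ be either $\mathbb Z^\ell$ or $\{\pm1\}^\ell$, with the group operation written additively. Give its group of characters the uniform probability measure. Let $S\subset\Gamma$ be a finite set with $|S|$ elements. Let $\Omega$ be a set of characters that is closed under conjugation and has measure $|\Omega|$. The next lemma adapts the argument of [9].

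**Lemma 2.** *Suppose $|S|\,|\Omega|\le1/4$. Every function $S\to[0,1]$ extends to a function $F:\Gamma\to\mathbb R$ such that $|F|\le1/3$ outside $S$ and*

$$F(t)=\int_{\chi\notin\Omega}a(\chi)\,\chi(t)\,d\chi,\qquad\text{where }|a(\chi)|\le\tfrac43|S|.$$

**Proof.** The function $L(t)=\int_\Omega\chi(t)\,d\chi$ is real and bounded in absolute value by $|\Omega|$. So for every $u$ supported on $S$,

$$\|L*u\|_\infty\le\|u\|_\infty/4.$$

By a Neumann series, there is a real $u$ supported on $S$, with $\|u\|_\infty\le4/3$, such that $F=u-L*u$ takes the prescribed values on $S$. Outside $S$ we have $|F|=|L*u|\le1/3$.

Let $a(\chi)=\sum_{t\in S}u(t)\overline{\chi(t)}$. Then $u=\int a(\chi)\chi\,d\chi$ and $L*u=\int_\Omega a(\chi)\chi\,d\chi$. Subtracting gives the representation. ∎

Both lower bounds use the following setup. A secret $s$ and a seed $z$ are independent and uniform on finite sets. They determine vectors $\mathbf w(s)$ and $\mathbf x(z)$ in the unit ball, and an element $t=t(s,z)\in\Gamma$. The law of $t$ given $s$ does not depend on $s$. We also fix a point $t_0\in S$.

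**Lemma 3.** *Let $\epsilon\le\eta^2/16$, $\tau\le\epsilon/2$ and $0<\theta<1$. Assume that:*

- *(a) $|S|\,|\Omega|\le1/4$ and $\Pr[t=t_0]\ge\sqrt\epsilon$;*
- *(b) $\langle\mathbf w,\mathbf x\rangle>\mu$ when $t=t_0$, and $\langle\mathbf w,\mathbf x\rangle<-\mu$ when $t\notin S$;*
- *(c) for every $F$ given by Lemma 2 and every function $\phi(z)\in[-1,1]$,*

$$\Pr_s\Big[\,\big|\mathbb E_z\,\phi(z)F(t(s,z))\big|>\tau/4\Big]\le\theta.$$

*Then every $(\mu,\eta,\epsilon)$-learner with tolerance at least $\tau$ makes at least $1/(3\theta)-1$ queries.*

**Proof.** *The distributions.* Under the reference law $\mathcal D_\circ$, the seed $z$ is uniform and $y$ is an independent bit with mean $\alpha=\eta/2$. Using Lemma 2, let $F_0$ extend the constant function 1 on $S$, and let $F_1$ extend $\mathbf 1(t\ne t_0)$. Define $\mathcal D_s$ by the density

$$\frac{1-F_y(t(s,z))}{Z}$$

relative to $\mathcal D_\circ$. The numerator is nonnegative, and the normalizer $Z$ does not depend on $s$. Condition (c) with $\phi\equiv1$ therefore gives $|Z-1|\le\tau/4\le1/4$. The learner's examples are $(\mathbf x(z),y)$.

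*The noise condition.* Under $\mathcal D_s$, the set $S\setminus\{t_0\}$ has no mass, and $t=t_0$ forces $y=1$. Outside $S$, both numerators lie in $[2/3,4/3]$, so $\Pr[y=1\mid z]\le2\alpha=\eta$. By (b), $\mathbf w(s)$ has margin $\mu$ and errs with probability at most $\eta$ given $z$. The same then holds given $\mathbf x$. Moreover,

$$\Pr_{\mathcal D_s}[y=1]-\mathrm{err}^*=\Pr_{\mathcal D_s}[t=t_0]\ge\tfrac45\,\alpha\sqrt\epsilon\ge\tfrac85\,\epsilon.\tag{4}$$

*A single query.* For a query $\phi$, let $\phi'=(\phi-\mathbb E_\circ\phi)/2$, which takes values in $[-1,1]$. Then

$$\mathbb E_{\mathcal D_s}\phi-\mathbb E_\circ\phi=-\frac2Z\,\mathbb E_\circ[\phi'F_y(t)].$$

Apply (c) once for each label. For all but a $2\theta$ fraction of the secrets, this difference is at most $\tau$ in absolute value.

*The learner.* Let the oracle for $\mathcal D_s$ return $\mathbb E_\circ\phi$ whenever that answer is legal, and the exact value otherwise. Suppose the learner makes at most $Q$ queries. Fix its random bits and run it on the reference answers. This determines its queries and its output $h$ independently of $s$.

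Append the query $\phi_h=|h(\mathbf x)-y|-y$, for which $\mathbb E_\circ\phi_h=(1-2\alpha)\mathbb E_\circ h\ge0$. For all but a $2\theta(Q+1)$ fraction of the secrets, all the reference answers are accurate to within $\tau$. For such a secret the learner outputs $h$, and $\mathbb E_{\mathcal D_s}\phi_h\ge-\tau$. By (4),

$$\mathrm{err}(h)-\mathrm{err}^*\ge\tfrac85\epsilon-\tau>\epsilon.$$

Averaging over the random bits gives $2\theta(Q+1)\ge2/3$. ∎

### 3.4 Proof of Theorem 3

Let $r$ be the largest even integer with $r^2<1/\mu$, and let $\ell=\lfloor\log(1/\epsilon)/\log(2r)\rfloor$. For small $\mu_0$ we have $\epsilon\le\eta^2/16$ and $2r\le1/\mu\le1/\epsilon$. Hence $\ell\ge1$, and

$$r\ge\frac1{2\sqrt\mu},\qquad\frac{\log(1/\epsilon)}{2\log(1/\mu)}\le\ell\le\log(1/\epsilon).\tag{5}$$

**The embedding.** Let $s$ and $z$ each consist of $\ell$ blocks in $\{\pm1\}^r$. Take $\Gamma=\mathbb Z^\ell$ and

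$$t_j=\tfrac12\langle s_j,z_j\rangle,\qquad t_0=0,\qquad S=\{t:\|t\|^2<\ell\}.$$

In dimension $\ell r^2+1$, define

$$\mathbf x=\frac1{\sqrt2}\left(\frac{(z_jz_j^\top)_{j\le\ell}}{r\sqrt\ell},\ 1\right),\qquad\mathbf w=\frac1{\sqrt2}\left(-\frac{(s_js_j^\top)_{j\le\ell}}{r\sqrt\ell},\ \frac2{r^2}\right).$$

Both vectors have norm at most 1, and

$$\langle\mathbf w,\mathbf x\rangle=\frac{1-2\|t\|^2/\ell}{r^2}.$$

This proves (b).

**The frequencies.** The characters of $\Gamma$ are $\chi_\xi(t)=e^{2\pi i\langle\xi,t\rangle}$ for $\xi\in[0,1)^\ell$. Let $\rho(u)=\max(|\cos\pi u|,|\sin\pi u|)$. Since $\rho<1$ almost everywhere, there is an absolute constant $\lambda$ with $\int_0^1\rho^\lambda\le1/(20e)$. Put

$$\Omega=\Big\{\chi_\xi:\ \prod_j\rho(\xi_j)>e^{-\ell/\lambda}\Big\}.$$

This set is closed under conjugation. Markov's inequality gives $|\Omega|\le e^\ell(20e)^{-\ell}=20^{-\ell}$. Also,

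$$|S|\le e^\ell\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^\ell\le5^\ell,\qquad\Pr[t=0]=\left(2^{-r}\binom r{r/2}\right)^\ell\ge(2r)^{-\ell/2}\ge\sqrt\epsilon.$$

This proves (a).

**The queries.** The vector $t$ depends only on the coordinatewise product $v$ of $s$ and $z$, and

$$\chi_\xi(t)=\prod_{j\le\ell}\ \prod_{d\le r}\big(\cos\pi\xi_j+i\,v_{jd}\sin\pi\xi_j\big).$$

Every coefficient of this multilinear polynomial in $v$ has modulus at most $\prod_j\rho(\xi_j)^r$. Expand $F(t)=\sum_Jc_Jv^J$, where $v^J$ is the product of the coordinates in $J$. For small $\mu_0$, Lemma 2 gives

$$|c_J|\le\tfrac43\,5^\ell e^{-r\ell/\lambda}\le\sigma:=e^{-r\ell/(2\lambda)}.$$

Now $\mathbb E_z\,\phi(z)F(t)=\sum_Jc_J\hat\phi(J)s^J$, where $\hat\phi(J)=\mathbb E_z\phi(z)z^J$. By Parseval's identity, its second moment over $s$ is at most $\sigma^2$. So (c) holds with $\tau=\sqrt\sigma$ and $\theta=16\sigma$.

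By (5), $1/\tau\ge\Lambda$ for $c=1/(16\lambda)$. For small $\mu_0$ we also have $\tau\le\epsilon^2\le\epsilon/2$ and $\theta<1$. Lemma 3 now gives at least $1/(48\sigma)-1\ge1/\tau\ge\Lambda$ queries. ∎

### 3.5 Proof of Theorem 4

Let $\ell=\lfloor\frac12\log_2(1/\epsilon)\rfloor$ and $N=\lfloor1/(500\mu^2)\rfloor$. For small $c$ we have $\ell\ge34$, $\epsilon\le\eta^2/16$ and $2^{-3\ell}\le\epsilon\le2^{-2\ell}$.

**The embedding.** The secret is $s\in\{\pm1\}^{\ell\times N}$. The seed consists of an index $i_j\in[N]$ and a sign $\zeta_j$ for each $j\le\ell$. Take $\Gamma=\{\pm1\}^\ell$ and $t_j=\zeta_js_{j,i_j}$. Let $t_0$ be the all-ones vector, and let $S$ consist of the vectors with fewer than $\ell/10$ negative entries. In dimension $\ell N+1$, define

$$\mathbf x=\frac1{\sqrt2}\left(\frac1{\sqrt\ell}\sum_j\zeta_j\mathbf e_{j,i_j},\ 1\right),\qquad\mathbf w=\frac1{\sqrt2}\left(\frac s{\sqrt{\ell N}},\ -\frac{0.9}{\sqrt N}\right).$$

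Both vectors have norm at most 1, and

$$\langle\mathbf w,\mathbf x\rangle=\frac1{2\sqrt N}\Big(\frac1\ell\sum_jt_j-0.9\Big).$$

The average of the $t_j$ is 1 at $t_0$ and at most $0.8$ outside $S$. Since $1/(20\sqrt N)>\mu$, this proves (b).

**The frequencies.** Let $\Omega$ consist of the characters $t^J$ with $|J|<\ell/10$. The binary entropy of $1/10$ is below $0.47$, so

$$|S|\,|\Omega|\le2^{0.47\ell}\cdot2^{-0.53\ell}\le1/4.$$

Also $\Pr[t=t_0]=2^{-\ell}\ge\sqrt\epsilon$. This proves (a).

**The queries.** By Lemma 2, $F(t)=\sum_{|J|\ge\ell/10}\hat F(J)t^J$. Since $|F|\le1$, we have $\sum_J\hat F(J)^2\le1$. The function $G(s)=\mathbb E_z\,\phi(z)F(t)$ expands as

$$G(s)=\sum_{|J|\ge\ell/10}\hat F(J)\,N^{-|J|}\sum_{i_J\in[N]^J}\mathbb E[\phi\,\zeta^J\mid i_J]\prod_{j\in J}s_{j,i_j}.$$

The monomials here are distinct, and each conditional expectation lies in $[-1,1]$.

The hypercontractive inequality [18, Chapter 9] states that $\|G\|_q^2\le\sum_I(q-1)^{|I|}\hat G(I)^2$ for $q\ge2$. For $2\le q\le N$ it yields

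$$\|G\|_q^2\le\sum_{|J|\ge\ell/10}\hat F(J)^2(q/N)^{|J|}\le(q/N)^{\ell/10}.$$

Choose $q=2^{-20(3C+2)}N$, which is at least 2 for small $c$. Then $\|G\|_q\le2^{-(3C+2)\ell}$.

Take $\tau=\epsilon^C\le\epsilon/2$, so that $\tau/4\ge2^{-(3C+1)\ell}$. Markov's inequality gives (c) with $\theta=2^{-\ell q}\le\epsilon^{q/3}$. By Lemma 3, the learner makes at least $\epsilon^{-q/3}/3-1$ queries. Since $q=\Omega_C(1/\mu^2)$, the theorem follows. ∎

## 4 Discussion

When the Bayes classifier is a halfspace with margin $\mu$, the exponent $1/\mu$ of [20] can be replaced by $1/\sqrt\mu$. For $\epsilon\le\eta^2\mu$, this is optimal in the SQ model up to logarithmic factors in $1/\mu$. The upper bound uses only Bayes-optimality, while the lower bound already holds for Massart noise of any fixed positive rate. So the strength of the noise condition, which governs statistical rates, has almost no effect on the SQ exponent at small $\epsilon$.

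The results have three limitations.

- They do not speed up fully agnostic learning. The term $8^kD_\mu(\mathbf w)$ in Theorem 2 tolerates only an exponentially small departure from Bayes-optimality outside the margin.
- The lower bounds concern statistical queries. It would be valuable to derive them for all algorithms from a standard hardness assumption.
- The lower bounds require $\epsilon$ to shrink with $\mu$. At a fixed accuracy, the exponent $1/\sqrt\mu$ may well be improvable.

## A Implementation with Statistical Queries

Let $\mathcal X\subset\mathbb R^n$. The proof of Theorem 2 uses only a polynomial of degree $k$, so we may truncate $\psi$ at degree $k$. Its values then lie in a space of symmetric tensors of dimension $d=\binom{n+k}k$.

The expectation of (2) is a supergradient of $U_b(h,\cdot)$. In an orthonormal basis, each coordinate of (2) is bounded by $\sqrt2$. Thus $d$ queries of tolerance $\gamma/(16\sqrt{2Bd})$ determine this supergradient to within Euclidean distance $\gamma/(16\sqrt B)$.

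The feasible ball has diameter $2\sqrt B$, so these errors add at most $\gamma/8$ to the average regret of gradient ascent. Hence $O(B/\gamma^2)$ steps carry out step 1 of Algorithm 1 to accuracy $\gamma/4$. Each estimate in step 2 takes one query of tolerance $\gamma/(4M)$.

The number of queries and the inverse tolerance are therefore $\mathrm{poly}(B,d,1/\epsilon)$. In the setting of Theorem 3 we have $n\le1+k/\sqrt\mu$, and so

$$d\le\big(e(n+k)/k\big)^k=(1/\mu)^{O(k)}=(1/\epsilon)^{O(\log(1/\mu)/\sqrt\mu)}.$$

## B The Agnostic Lower Bound

This appendix restates, in terms of the margin, the connection between majorities and parities used in [13].

Let $\mu$ be small, and let $n$ be the largest integer below $1/\mu$. Take $\mathbf x$ uniform on $\{\pm1\}^n/\sqrt n$, and let $y$ be the parity of its signs on an unknown set $J$ of odd size. The vectors $\pm\mathbf 1_J/\sqrt{|J|}$ satisfy $|\langle\mathbf w,\mathbf x\rangle|\ge1/n>\mu$ everywhere.

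Majority and parity on $J$ have correlation at least $1/\sqrt{2n}$ in absolute value. So one of these two vectors has margin error at most $1/2-\sqrt\mu/3$. A learner with excess error $\sqrt\mu/8$ therefore predicts the unknown parity with advantage $\Omega(\sqrt\mu)$.

The $2^{n-1}$ candidate parities are orthonormal. By Parseval's identity, each query of tolerance $\tau$ distinguishes at most $1/\tau^2$ of them from random labels. Likewise, a fixed output has the required advantage for only $O(1/\mu)$ of them. So the number of queries or the inverse tolerance is $2^{\Omega(1/\mu)}$.
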